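# Efficient estimation, exact selection and sharp information rates for the extended t-process regression model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum a posteriori estimator of the extended t-process regression model is studied over its whole, unbounded parameter space. It recovers the zero pattern of the kernel. Its estimable part is asymptotically normal, and for regular bounded or Gaussian designs it is efficient, with an explicit covariance matrix. The other parameters admit no consistent estimator, and their random limit is identified. Information consistency is sharpened to an exact rate and constant.

*Keywords:* Functional data, Maximum a posteriori, Spike and slab priors, Asymptotic efficiency, Information consistency

## 1. Introduction

Suppose that $m$ curves are each observed at $n$ points,
$$y_{ij}=f_i(x_{ij})+\varepsilon_{ij},\qquad x_{ij}\in\mathbb R^p,\quad j=1,\dots,n,\quad i=1,\dots,m. \tag{1.1}$$
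Gaussian process regression (GPR) takes $f_i$ and the errors to be Gaussian (Rasmussen and Williams, 2006). The extended t-process regression (eTPR) model of Wang et al. (2017) gives them a common random scale. Wang et al. (2018) fitted eTPR by maximum a posteriori (MAP) estimation, using a squared exponential plus linear kernel and spike and slab priors. Their Theorem 1 asserts consistency of the estimated kernel parameters and an expected cumulative prediction loss of $o(n)$. It gives no rates and does not cover selection.

The closest recent work is Qaqish et al. (2026). They treat the GPR maximum likelihood estimator for an isotropic squared exponential kernel with noise, a compact set of positive parameters and a bounded design. They prove minimax rates, tail bounds and asymptotic normality after normalization by the Fisher information, but do not identify the limit of that information. Loh and Lam (2000) and Loh (2026) treat noiseless data. The efficiency theory of Castruccio (2026) excludes spectral densities that decay faster than every power. Jiang and Tokdar (2021) prove selection consistency for a full posterior, with a fixed regression function and a common length scale.

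This paper obtains the following results for the estimator and kernel of Wang et al. (2018).

(a) The global MAP estimator selects the true kernel and is asymptotically normal. The kernel is anisotropic, parameters may vanish, and no compactness is imposed. All bounded designs of Qaqish et al. (2026) are covered. So are Gaussian covariates, for which the rates are faster.

(b) For regular designs the limiting covariance has a closed form, and it attains the local asymptotic minimax bound.

(c) The consistently estimable parameters are determined. The full kernel parameter is not among them, so part (i) of Theorem 1 of Wang et al. (2018) cannot hold as stated.

(d) The bound $o(n)$ is replaced by an asymptotic equivalent that no prediction strategy can improve.

Section 2 states the results, Section 3 evaluates them in examples, and Section 4 concludes. Proofs are in the Supplementary Material.

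## 2. Methodology

### 2.1. eTPR model

The kernel has parameter $\beta_i=(v_i,w_i,a_i)$ and equals
$$k_i(x,x')=v_i\exp\Big\{-\frac12\sum_{q=1}^p w_{iq}(x_q-x'_q)^2\Big\}+\sum_{q=1}^p a_{iq}x_qx'_q. \tag{2.1}$$
Independently over $i$, let $r_i$ have the inverse gamma law $IG(\nu,\nu-1)$. Given $r_i$, the function $f_i$ is a centred Gaussian process with covariance $r_ik_i$, and the errors are independent $N(0,r_i\sigma^2)$.

Put $\rho_i=v_i/\sigma^2$, $b_i=a_i/\sigma^2$, $\tau_i=r_i\sigma^2$ and $\lambda=(\nu-1)\sigma^2$. Then
$$y_{ij}=\sqrt{\tau_i}\,\{g_i(x_{ij})+\gamma_i^\top x_{ij}+e_{ij}\}. \tag{2.2}$$
Here $\tau_i\sim IG(\nu,\lambda)$, $\gamma_i\sim N(0,\operatorname{diag}b_i)$, $e_{ij}\sim N(0,1)$, and $g_i$ is a squared exponential Gaussian process with parameters $(\rho_i,w_i)$. All of these are independent.

### 2.2. Estimation procedure

Let $\theta=(\nu,\sigma^2,\beta_1,\dots,\beta_m)$, and let $L_i(\theta)$ be the marginal density of $y_i$. The MAP criterion is
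$$\pi_n(\theta)=\nu^{-2}\pi_\sigma(\sigma^2)\prod_{i=1}^m\Big\{L_i(\theta)\pi_v(v_i)\prod_{q=1}^p\pi_w(w_{iq})\pi_a(a_{iq})\Big\}, \tag{2.3}$$
where $\pi_w(0),\pi_a(0)\in[0,\infty)$ are the spike masses. It is maximized over all $\nu>1$, $\sigma^2,v_i>0$ and $w_{iq},a_{iq}\ge0$. Let $\hat\theta$ be any measurable point with $\pi_n(\hat\theta)\ge(1-1/n)\sup\pi_n$.

True values carry a subscript 0. Put $S_i=\{q:w_{0iq}>0\}$ and $T_i=\{q:a_{0iq}>0\}$. Throughout, $m$ and $p$ are fixed and $n\to\infty$. The conditions are as follows.

**(C1)** On $(0,\infty)$, each of $\pi_\sigma,\pi_v,\pi_w,\pi_a$ is continuous, positive and at most $Ce^{-c|\log x|}$ for some $c,C>0$.

**(C2)** The prior factors are positive at $\theta_0$, and every $S_i$ is nonempty.

**(C3)** The design of each subject is of one of two types.

* **(B)** It is deterministic and uniformly bounded, and may change with $n$. There are a cube $\mathcal C$ and constants $c,\delta>0$ and $\kappa\in(0,1]$ such that, for large $n$, every open subcube of side $h\ge n^{-\delta}$ contains at least $cn^\kappa h^p$ design points.
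* **(G)** It is an independent sample from a normal law with covariance $\operatorname{diag}(\varsigma_1^2,\dots,\varsigma_p^2)\succ0$, drawn independently of the variables in (2.2). In this case put $\kappa=1$.

The log-normal and inverse gamma priors of Wang et al. (2018) satisfy (C1). The cube condition holds for some $\kappa$ whenever the fill distance in $\mathcal C$ decays polynomially, which is the assumption of Qaqish et al. (2026).

A design with $\kappa=1$ is called *regular*. Equally spaced grids are regular. So is almost every bounded random sample whose density is bounded below on a cube.

### 2.3. Prediction and consistency

Fix a subject $i$, and put $s=|S_i|$ and $N=\log n/\log\log n$. For $q\in S_i$ define
$$\begin{aligned}
&\text{(B):}&&\chi_q=1,&&\mu_q=0,&&N_q=N;\\
&\text{(G):}&&\chi_q=(1+4w_{0iq}\varsigma_q^2)^{-1/2},&&\mu_q=\frac{1-\chi_q}{1+\chi_q},&&N_q=\frac{\log n}{\log(1/\mu_q)}.
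\end{aligned}$$
Let $d_n=\prod_{q\in S_i}N_q$, and use the local coordinate
$$t_i=\sqrt{d_n}\,\Big(\log\frac{\rho_i}{\rho_{0i}},\ \Big(\chi_qN_q\log\frac{w_{iq}}{w_{0iq}}\Big)_{q\in S_i}\Big).$$
Let $J_n$ be the Fisher information about $t_i$ at zero in the Gaussian vector $(g_i(x_{ij})+e_{ij})_{j\le n}$, given the design.

**Theorem 1.** *Assume (C1)–(C3).*

*(i) With probability tending to one, $\{q:\hat w_{iq}>0\}=S_i$ and $\{q:\hat a_{iq}>0\}=T_i$ for all $i$.*

*(ii) With probability tending to one, $cI\preceq J_n\preceq CI$. Moreover $J_n^{1/2}\hat t_i\Rightarrow N(0,I)$, jointly and with independent limits over $i$. For a regular design, $J_n\to J$ in probability and $\hat t_i\Rightarrow N(0,J^{-1})$, where*
$$J^{-1}=(s+1)!\begin{pmatrix}2&-2\,\mathbf 1^\top\\-2\,\mathbf 1&(s+2)I_s+\mathbf 1\mathbf 1^\top\end{pmatrix}. \tag{2.4}$$

*(iii) Let $F_i(b_i)=\prod_{q\in T_i}b_{iq}^{-1/2}\exp\{-\gamma_{iq}^2/(2b_{iq})\}$. The distance from $(\hat\nu,\hat\sigma^2,(\hat b_{iq})_{i\le m,\,q\in T_i})$ to the nonempty compact set of maximizers of*
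$$\mathcal L=\nu^{-2}\pi_\sigma(\sigma^2)\prod_{i=1}^m\Big\{\frac{(\lambda/\tau_i)^\nu e^{-\lambda/\tau_i}}{\Gamma(\nu)}\,\pi_v(\rho_{0i}\sigma^2)F_i(b_i)\prod_{q\in T_i}\pi_a(b_{iq}\sigma^2)\Big\}$$
*tends to zero in probability. Here $\tau_i$ and $\gamma_i$ are the realized variables in (2.2).*

The next result shows that nothing further is estimable and that (2.4) is optimal.

**Theorem 2.** *(i) For arbitrary designs, two values of $\theta$ with the same $(\rho_i,w_i,T_i)_{i\le m}$ give mutually contiguous laws. Hence none of $\nu$, $\sigma^2$, $v_i$ and the nonzero $a_{iq}$ has a consistent estimator. For $a_{iq}$ this remains true when all other parameters are known.*

*(ii) Assume (C1)–(C3), with a regular design for subject $i$. Let $E_t$ denote expectation when $t_i=t$ and $\nu,\sigma^2,b_i$ and the other subjects' parameters keep their true values. For every estimator $\tilde t$ and every bounded continuous loss $\mathcal W\ge0$ with symmetric convex sublevel sets,*
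$$\lim_{A\to\infty}\liminf_n\sup_{|t|\le A}E_t\mathcal W(\tilde t-t)\ge\int\mathcal W\,dN(0,J^{-1}).$$
*Equality holds for $\tilde t=\hat t_i$.*

Let $P_0$ be the density of $y_i$ given $(f_i,r_i)$ and the design $X_i$. A prediction strategy is a density $P(\cdot\mid X_i)$. Its cumulative Kullback–Leibler risk is $\mathcal R(P)=E\log\{P_0(y_i)/P(y_i\mid X_i)\}$, where the expectation covers the model and the design. Let $\hat y_i(x)$ be the conditional mean of $f_i(x)$ given the data, evaluated at $\hat\theta$.

**Theorem 3.** *Assume (C1)–(C3), with a regular design for subject $i$.*

*(i) The optimal risk satisfies*
$$\inf_P\mathcal R(P)\sim\frac{d_n\log n}{2(s+1)!}.$$
*The same equivalent holds for $P=L_i(\theta_0)$ and for the plug-in value $P=L_i(\hat\theta)$. It also holds for the mixture of $L_i$ over the prior, when the prior is proper.*

*(ii) The fitted values satisfy $\sum_{j=1}^n\{\hat y_i(x_{ij})-f_i(x_{ij})\}^2=\{1+o_P(1)\}\,\tau_id_n/s!$.*

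Seeger et al. (2008) and Wang et al. (2017) proved information consistency for functions of finite reproducing kernel norm, a property that sample paths of this model almost surely lack. Orders of the associated log-determinant are known (Seeger et al., 2008; Janz et al., 2026). Theorem 3 gives the constant and allows all parameters to be estimated.

## 3. Numerical examples

The values below come from the formulas; no simulation is involved.

For $p=1$ and a regular bounded design, $\log\hat\rho_i$ and $\log\hat w_i$ have asymptotic variances $4/N$ and $8/N^3$ and correlation $-1/\sqrt2$. The optimal risk is asymptotic to $(\log n)^2/(4\log\log n)$. For a standard normal covariate and $w_{0i}=2$, the variances become $4/\log_2n$ and $72/(\log_2n)^3$.

In the isotropic GPR model of Qaqish et al. (2026), take a regular bounded design and scale $(\log v,\log w)$ by $(N^{p/2},N^{p/2+1})$. Summing entries of $J$ shows that their normalized information converges:
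$$\frac1{2(p+1)!}\begin{pmatrix}p+1&p\\p&p\end{pmatrix}$$
is its limit in these coordinates. By their Theorem 3.1, the maximum likelihood estimators of $\log v$ and $\log w$ therefore have asymptotic variances $2(p+1)!\,N^{-p}$ and $2(p+1)!\,(1+1/p)N^{-p-2}$.

## 4. Conclusions

With finitely many curves, the eTPR model determines the length scales, the signal-to-noise ratios and the zero pattern of the kernel. The MAP estimator recovers all of them, and does so efficiently under regular designs. The prior keeps its influence on $\hat\nu$, $\hat\sigma^2$ and $\hat a_i$, but this does not affect the prediction losses of Theorem 3 to first order. Other kernels, and growing $m$ or $p$, are not treated here.

## Supplementary Material

Lemmas 1–7 concern one subject. Drop the index $i$ and divide the data by $\sqrt\tau$, so that $y=y^\circ+X\gamma$ with $y^\circ=g(X)+e$.

The parameter is $\psi=(\rho,w,b)$. Each zero pattern of $(w,b)$ defines a *stratum*, whose coordinates are the logarithms of the nonzero entries of $\psi$. Write $|\psi|$ for their $\ell^1$ norm and $d\psi$ for Lebesgue measure summed over the strata. Let $K_w$ be the squared exponential correlation matrix, put $B=\operatorname{diag}b$, and define
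$$\Sigma=I+\rho K_w,\qquad R=\Sigma+XBX^\top,\qquad Q=y^\top R^{-1}y,\qquad \Omega=\rho K_w+I/n,$$
$$D=\log n+\log|R|,\qquad W=2+\max_qw_q,\qquad \ell(\psi)=-\frac12\log\frac{|R|}{|R_0|}-\frac n2\log\frac Q{Q_0}.$$

The function $e^{\ell}$ is the likelihood ratio of $y/\|y\|$ (Tyler, 1987). Thus, for events $\mathcal A$ determined by $y/\|y\|$,
$$E\{1_{\mathcal A}e^{\ell(\psi)/2}\}\le\mathbb P_\psi(\mathcal A)^{1/2}. \tag{S.1}$$
Also $u^\top K_wu=E|\sum_ju_je^{\mathrm i\omega^\top x_j}|^2$, where $\omega\sim N(0,\operatorname{diag}w)$. If $w'\le w$ have the same zeros, comparing the densities of $\omega$ gives
$$K_w\succeq\prod_{q:w_q>0}(w'_q/w_q)^{1/2}K_{w'}. \tag{S.2}$$

Under (G), Chernoff's bound and the Borel–Cantelli lemma show that, almost surely for large $n$, the cube condition holds with $\kappa=1$ and $\max_j|x_j|\le\log n$. We condition on the design except in Lemmas 5(a) and 6 and Theorem 3(i). The limits in Lemma 6 hold almost surely along a further subsequence of any subsequence, which suffices for convergence in probability or in law.

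Let $z$ be the centre of $\mathcal C$, and decrease $\delta$ so that $\delta\le\kappa/(p+2)$. Constants $c,C$ may change, and $n$ is large. The $H_k$ are the Hermite polynomials orthonormal under $N(0,1)$. A polynomial of degree $M\ge1$ has coefficients at most $C^M$ times its $L^2([-1,1]^p)$ norm, as follows by Legendre expansion.

The first lemma uses the norming set construction (Wendland, 2005).

**Lemma 1.** *Take a subcube of $\mathcal C$ with centre $z'$ and side $h\in[n^{-\delta/2},1]$. Let $1\le M\le\log n$ and $|\alpha|\le M$. There is $u\in\mathbb R^n$, supported on this subcube, such that $\sum_ju_jP(x_j)$ is the coefficient of $(x-z')^\alpha$ in $P$ for every polynomial $P$ of degree at most $M$. Moreover*
$$\|u\|_1\le C^Mh^{-|\alpha|},\qquad\|u\|_2\le C^Mh^{-|\alpha|}(n^\kappa h^p)^{-1/2}.$$

*Proof.* Rescale to $[-1,1]^p$ and divide it into $(4pM^2)^p$ equal cells. Markov's inequality $\|\partial_qP\|_\infty\le M^2\|P\|_\infty$ gives $\|P\|_\infty\le2\max|P(x_j)|$ on any set containing one point from each cell. The Hahn–Banach theorem then gives weights on that set with the stated $\ell^1$ bound. There are at least $cn^\kappa(h/4pM^2)^p$ disjoint such sets. Averaging their weights gives the $\ell^2$ bound. ∎

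**Lemma 2.** *The following hold for every design.*

*(a) A derivative of $\rho K_w$ of order at most three, with $j$ differentiations in $\log w$, lies between $\pm C\log^j(e+n^2\rho)\,\Omega$.*

*(b) $D\le Cn\{1+|\psi|+\log(1+\max_j|x_j|)\}$. If $\max_j|x_j|\le\log n$, then $D\le\{(W\wedge n)(\log n+|\psi|)\}^C$.*

*(c) Each $\psi$ has a box $\mathcal B$ in its stratum, within distance $C(\log n)^{-2}$, such that*
$$e^{\ell(\psi)/2}\le C\int_{\mathcal B}D(\psi')^{4p+2}e^{\ell(\psi')/2}\,d\psi'.$$

*Proof.* (a) Differentiation multiplies the spectral density by a factor bounded by $C(1+Z)^j$, where $Z=\sum_{w_q>0}\omega_q^2/w_q$ is chi-squared. Split the spectral integral at $Z=4\log(e+n^2\rho)$. The lower part is bounded by $C\log^j(e+n^2\rho)\rho K_w$. The upper part has norm at most $Cn\rho/(e+n^2\rho)\le C/n$.

(b) The first bound is Hadamard's inequality, and it gives the second when $W\ge n$. Otherwise, cover the design by at most $(CW\log n)^p$ cubes of diameter $W^{-1/2}$. By Fischer's inequality, $\log|R|$ is at most the sum of the log-determinants of the corresponding blocks.

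In each block, expand $\exp(\sum w_qx_qx'_q)$ about the centre to degree $M=\lceil2(\log n+|\psi|)\rceil$. The resulting remainder of $\rho K_w$ is positive semidefinite, with trace at most $n\rho/M!\le1$. The rest of the block of $R-I$ has rank at most $(M+1)^p+p$ and norm at most $e^{CM}$. Each block therefore contributes at most $CM^{p+1}$.

(c) We have $\operatorname{tr}(I-R^{-1})\le\log|R|$ and $|R|\ge1+n\rho$. Hence $\operatorname{tr}(R^{-1}\Omega)\le D$, the derivatives of $D$ in $\log b_q$ lie in $[0,D]$, and $\log(e+n^2\rho)\le CD$. By (a), $|\nabla D|\le CD^2$, so $1/D$ is Lipschitz.

Put $h=c/D(\psi)^2$. Form $\mathcal B$ by increasing each $\log w_q$ and $\log b_q$ by an amount in $[0,h]$, and $\log\rho$ by an amount in $[ph,(p+1)h]$. By (S.2), $R_{\psi'}\succeq R_\psi$ on $\mathcal B$, so $Q_{\psi'}\le Q_\psi$. For small $c$, also $D(\psi)\le D(\psi')\le D(\psi)+1$. Thus $\ell(\psi')\ge\ell(\psi)-1/2$ on a box of volume at least $h^{2p+1}$. ∎

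Lemmas 3 and 4(a) adapt an idea of Qaqish et al. (2026): recover Taylor coefficients and compare their successive conditional variances.

**Lemma 3.** *Let $k=\lfloor N^{9/10}\rfloor$. For $q\le p$ and $1\le j\le k$ there are vectors $u_{qj}$ with $u_{qj}^\top X\gamma=\gamma_q1\{j=1\}$ for all $\gamma$ and, uniformly over $|\psi|\le N^{1/10}$,*
$$E_\psi\{u_{qj}^\top y^\circ-\partial_q^jg(z)\}^2\le n^{-\kappa+o(1)}.$$

*Proof.* Take $j!$ times the weights of Lemma 1 for $(x_q-z_q)^j$, with $M=\lfloor N\rfloor$ and $h=\exp(-N^{1/10})$. The factors $C^M$, $h^{-k}$, $k!$ and $\rho$ are $n^{o(1)}$. The noise therefore contributes $n^{-\kappa+o(1)}$.

On the subcube, $\omega^\top(x-z)$ has variance at most one. Taylor's formula for $e^{\mathrm i\omega^\top(x-z)}$ and Minkowski's inequality bound the remaining error by
$$\rho\|u_{qj}\|_1^2\frac{(2M+1)!!}{\{(M+1)!\}^2}\le\frac{n^{o(1)}}{M!}=n^{-1+o(1)}.\qquad∎$$

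Put $\Delta_0=\log(\rho/\rho_0)$ and $\Delta_q=\log(w_q/w_{0q})$. Let $U(a)$ consist of all $\psi$ for which $w$ has support $S$, $|\Delta_0|\le aN^{-1/10}$ and $\max_S|\Delta_q|\le aN^{-11/10}$. No restriction is placed on $b$.

**Lemma 4.** *(a) If $|\psi|\le N^{1/10}$ and $\psi\notin U(1/2)$, then $Ee^{\ell(\psi)/2}\le\exp(-c\sqrt N)$.*

*(b) For every $A$ there are events $\mathcal A_n$, determined by $y/\|y\|$, such that $\mathbb P_0(\mathcal A_n)\to1$ and $\mathbb P_\psi(\mathcal A_n)\le C_A(W\wedge n)^{-A}$ whenever $W>\exp(N^{1/20})$.*

*Proof.* (a) Let $\operatorname{aff}(\xi)$ be the Hellinger affinity of $N(0,e^\xi R)$ and $N(0,R_0)$. The ratio $e^\ell$ is a ratio of Gaussian likelihoods, each maximized over scale. As a function of $\xi$, the likelihood of $N(0,e^\xi R)$ stays within a constant factor of its maximum on an interval of length $n^{-1/2}$. Hence
$$Ee^{\ell/2}\le C\sqrt n\int\operatorname{aff}(\xi)\,d\xi.$$
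Put $\bar D=D(\psi)+D(\psi_0)\le\exp(CN^{1/10})$. Since $R,R_0\succeq I$, the determinant formula for the affinity gives $\operatorname{aff}(\xi)\le e^{\bar D/4}\cosh(\xi/2)^{-n/2}$. The integral over $|\xi|>C(\bar D/n)^{1/2}$ is thus at most $n^{-2}$. It remains to show that $\operatorname{aff}(\xi)\le e^{-c\sqrt N}$ for the other $\xi$. Passing to a statistic can only increase the affinity.

Suppose first that exactly one of $w_q,w_{0q}$ vanishes for some $q$. By Lemma 3, $u_{q2}^\top y$ has variance $n^{o(1)}$ under one law and at most $n^{-\kappa+o(1)}$ under the other. The affinity is then at most $n^{-\kappa/5}$.

Otherwise choose $q\in S$ with $|\Delta_0|+N|\Delta_q|\ge N^{-1/10}/2$. The vector $(\partial_q^jg(z))_{2\le j\le k}$ has covariance entries $\rho w_q^{(j+l)/2}\Gamma_{jl}$, where $\Gamma$ is the Gram matrix of the variables $(\mathrm iZ)^j$ for $Z\sim N(0,1)$. The eigenvalues of $\Gamma$ lie in $[C^{-k},(Ck)^k]$, so those of the covariance are $n^{o(1)}$.

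By Lemma 3, under either law this vector is within Hellinger distance $n^{-\kappa/2+o(1)}$ of $(u_{qj}^\top y)_{2\le j\le k}$. Its successive conditional variances under the two laws have ratios $e^{\xi+\Delta_0+j\Delta_q}$. Integrate out the coordinates in reverse order, noting that unequal conditional means only reduce the affinity. This gives
$$\operatorname{aff}(\xi)\le n^{-\kappa/3}+\prod_{j=2}^k\cosh\{(\xi+\Delta_0+j\Delta_q)/2\}^{-1/2}.$$
For a fixed proportion of the $j$,
$$|\xi+\Delta_0+j\Delta_q|\ge c(|\xi+\Delta_0|+k|\Delta_q|)\ge cN^{-1/5}.$$
The product is therefore at most $\exp(-ckN^{-2/5})\le\exp(-c\sqrt N)$.

(b) Fix $a>0$ with $z\pm2a\mathbf 1\in\mathcal C$, and an integer $l_0$. Let $h$ be a dyadic number in $[n^{-\delta/2},2\exp(-\delta N^{1/20}/2)]$. For $1\le l\le l_0$, apply Lemma 1 with $M=1$ and $\alpha=0$ to the cubes of side $h$ centred at $z+(2lh+ja)\mathbf 1$, $j=-1,0,1$. Combine the three weight vectors with coefficients $1,-2,1$ to get $u_l$, and put $Y_l=u_l^\top y$. Then $u_l^\top X=0$, $\|u_l\|_1\le C$ and $\|u_l\|_2\le Ch$.

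Let $\mathcal A_n$ be the event that, for every such $h$,
$$|Y_l-Y_1|\le h^{1/2}|Y_1|\quad\text{for all }l\le l_0. \tag{S.3}$$
Under $\psi_0$, each $Y_l$ is within $Ch$ in $L^2$ of the nondegenerate normal variable $Y_*=g(z-a\mathbf 1)-2g(z)+g(z+a\mathbf 1)$. Condition (S.3) holds if $|Y_*|\ge2h^{1/4}$ and all $|Y_l-Y_*|\le h^{3/4}/2$. It thus fails with probability $O(h^{1/4})$. Summing over $h$ gives $\mathbb P_0(\mathcal A_n)\to1$.

Now let $W>\exp(N^{1/20})$, and take the smallest dyadic $h\ge(W\wedge n)^{-\delta/2}$. Then $h\ge W^{-1/4}$. Different $u_l$ have supports separated by $h$ in every coordinate, so
$$|\operatorname{cov}_\psi(Y_l,Y_{l'})|\le C\rho e^{-c\sqrt W}\qquad(l\ne l').$$
Apply (S.2) with $w'_q=w_q\wedge1$. Under $w'$ and unit variance, $Y_*$ has variance $6-8e^{-x}+2e^{-4x}$ for some $x\ge a^2/2$, and $u_l^\top g(X)$ is within $Ch$ of it in $L^2$. Hence $\operatorname{var}_\psi Y_l\ge c\rho W^{-p/2}$.

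The correlation matrix of the $Y_l$ therefore tends uniformly to $I$. Their joint density is at most a constant times that of independent centred normals with doubled variances. Any centred normal falls in $[x-\epsilon|x|,x+\epsilon|x|]$ with probability at most $C\epsilon$ when $\epsilon\le1/2$. So (S.3) has probability at most $Ch^{(l_0-1)/2}$. Choose $l_0\ge1+4A/\delta$. ∎

The next lemma combines these tests with the prior tails, in the manner of Schwartz (1965).

**Lemma 5.** *Fix $a>0$ and put $\ell_a=\ell-a|\psi|$.*

*(a) $E(\sup\ell_a)^+=O(\log n)$.*

*(b) With probability tending to one, $\sup\ell_a\le C\log\log n$ and $\sup_{\psi\notin U(1)}\ell_a\le-N^{1/25}$.*

*(c) For each $A>0$, $Q/n\to1$ in probability, uniformly on $\{\ell_a\ge-A\log n\}$.*

*Proof.* Let $\mathcal S^+$ be the $C(\log n)^{-2}$-neighbourhood of a set $\mathcal S$ within the strata. Lemma 2(c) gives
$$E\Big\{1_{\mathcal A}\sup_{\mathcal S}e^{\ell_a/2}\Big\}\le C\int_{\mathcal S^+}D^{4p+2}e^{-a|\psi|/2}E\{1_{\mathcal A}e^{\ell/2}\}\,d\psi. \tag{S.4}$$
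Part (a) follows from (S.1), the first bound of Lemma 2(b) and Jensen's inequality.

For $\mathcal S=U(1)$, the right side of (S.4) is at most $(\log n)^C$. For $\mathcal S=U(1)^c$, the set $\mathcal S^+$ avoids $U(1/2)$. Take $\mathcal A=\mathcal A_n$ with a large exponent in Lemma 4(b), and split the integral into three regions.

* Where $W>\exp(N^{1/20})$, Lemmas 2(b) and 4(b) bound it by $(\log n)^C\exp(-N^{1/20})$.
* Where $W\le\exp(N^{1/20})$ and $|\psi|>N^{1/10}$, it is at most $\exp(CN^{1/20}-cN^{1/10})$.
* Where $|\psi|\le N^{1/10}$, Lemma 4(a) bounds it by $\exp(CN^{1/10}-c\sqrt N)$.

Markov's inequality proves (b).

By (b) applied with $a/2$, both $|\psi|$ and $|\ell|$ are $O(\log n)$ on the set in (c). Fix $\epsilon>0$. For $\mathcal S=\{W>n^\epsilon\}$, a large exponent in Lemma 4(b) makes (S.4) at most $n^{-A}$. So $W\le n^\epsilon$ on the set in (c), with probability tending to one. For small $\epsilon$, Lemma 2(b) gives $D\le\sqrt n$ there. The definition of $\ell$ now gives $n|\log(Q/Q_0)|=O(\sqrt n)$, and $Q_0\sim\chi^2_n$. ∎

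Write $\zeta=t/\sqrt{d_n}$ and $\Sigma_a=\partial\Sigma/\partial\zeta_a$ for $a\in\{0\}\cup S$. With $x_0\equiv1$, define the positive definite matrices
$$J(\xi)_{ab}=\frac12\int_{x\in\mathbb R_+^S,\ \sum x_q\le\xi}\Big(x_ax_b+\frac12x_a^2\,1\{a=b\ne0\}\Big)dx.$$
Dirichlet's integral gives
$$J(1)=\frac1{2(s+2)!}\begin{pmatrix}(s+1)(s+2)&(s+2)\mathbf 1^\top\\(s+2)\mathbf 1&2I+\mathbf 1\mathbf 1^\top\end{pmatrix},$$
whose inverse is (2.4).

**Lemma 6.** *We have $\operatorname{tr}(I-\Sigma_0^{-1})\le\{1+o(1)\}d_n/s!$ and $J(\kappa)-o(1)I\preceq J_n\preceq J(1)+o(1)I$. For a regular design,*
$$\operatorname{tr}(I-\Sigma_0^{-1})\sim\frac{d_n}{s!},\qquad\log|\Sigma_0|\sim\frac{d_n\log n}{(s+1)!}.$$
*Under (G), the relative errors tend to zero in $L^1$.*

*Proof.* *Step 1: expansion.* Move the origin to $z$ under (B), and to the design mean under (G). For one active coordinate, with parameters $w,\mu,\chi$, put
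$$\phi_k(x)=(1-\mu^2)^{1/4}\mu^{k/2}H_k\big(x\sqrt{w(1-\mu^2)/\mu}\big)e^{-(1-\mu)wx^2/2}.$$
For $\mu=0$ this means its limit, $(\sqrt wx)^ke^{-wx^2/2}/\sqrt{k!}$. Mehler's formula gives $\sum_k\phi_k(x)\phi_k(x')=e^{-w(x-x')^2/2}$. Under (G), the $\phi_k$ are orthogonal with $E\phi_k^2=(1-\mu)\mu^k$ (Rasmussen and Williams, 2006, Section 4.3). The Hermite recurrences give
$$x\phi_k'=\Big(\chi k-\frac\mu{1+\mu}\Big)\phi_k+\frac{\mu\sqrt{k(k-1)}}{1+\mu}\phi_{k-2}-\frac{\sqrt{(k+1)(k+2)}}{1+\mu}\phi_{k+2}.$$

For $\alpha\in\mathbb N_0^S$, let $\phi_\alpha$ be the tensor product. Put $\Phi_{j\alpha}=\sqrt{\rho_0}\,\phi_\alpha(x_j)$ and $\langle\alpha\rangle=\sum_q\alpha_q/N_q$. On the kernel, $\partial/\partial\log w_q$ acts as $(x_q\partial_{x_q}+x'_q\partial_{x'_q})/2$. Hence $\Sigma_a=\Phi A_a\Phi^\top$ at $\zeta=0$, where $A_0=I$ and $A_q$ is symmetric. The only nonzero entries of $A_q$ are $\alpha_q/N_q+O(1/N)$ on the diagonal, and $-\alpha_q/(2N_q)+O(1/N)$ between indices that differ by two in coordinate $q$ alone.

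*Step 2: diagonal bounds.* For fixed $0<\xi\le1$, let $P^\xi=I-(I+n^{\xi-1}\Phi^\top\Phi)^{-1}$. We claim that, in expectation under (G),
$$\begin{aligned}P^\xi_{\alpha\alpha}&\le Cn^{\xi-(1-o(1))\langle\alpha\rangle}&&\text{if }\langle\alpha\rangle\ge\xi,\\1-P^\xi_{\alpha\alpha}&\le n^{\langle\alpha\rangle-\xi+1-\kappa+o(1)}&&\text{if }\langle\alpha\rangle\le1.\end{aligned} \tag{S.5}$$
The first bound follows from $P^\xi\preceq n^{\xi-1}\Phi^\top\Phi$. Indeed, $\phi_\alpha^2\le C^{|\alpha|}/|\alpha|!$ under (B), where $N\log N\sim\log n$, and $E\phi_\alpha^2=cn^{-\langle\alpha\rangle}$ under (G).

For the second bound under (B), write $1_\alpha$ for the unit vector and use
$$1-P^\xi_{\alpha\alpha}=\min_{u'}\{n^{1-\xi}\|u'\|^2+\|1_\alpha-\Phi^\top u'\|^2\}.$$
Take $u$ from Lemma 1 on a fixed cube centred at $z$, with $M=\lfloor N\rfloor$, and set
$$u'_j=\{\alpha!/(\rho_0w_0^\alpha)\}^{1/2}\exp\Big(\sum_qw_{0q}x_{jq}^2/2\Big)u_j.$$
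Then $\Phi^\top u'$ agrees with $1_\alpha$ in all degrees up to $M$. The minimum is thus at most $C^M\alpha!\,(n^{1-\xi-\kappa}+1/M!)$, and $\alpha!\le n^{\langle\alpha\rangle}$.

Under (G), we use the exchangeability argument of Mourtada and Rosasco (2022). Let $\phi$ be an independent copy of a row of $n^{(\xi-1)/2}\Phi$, and put $Y=\phi^\top(I-P^\xi)\phi\le\rho_0$. The ridge leverage of this added row is $Y/(1+Y)$. The expected sum of all $n+1$ leverages is at most $\sum_\alpha\min(1,Cn^{\xi-\langle\alpha\rangle})\le C(\log n)^s$. So $EY\le C(\log n)^s/n$. By orthogonality,
$$EY=c\sum_\alpha n^{\xi-1-\langle\alpha\rangle}E(1-P^\xi_{\alpha\alpha}).$$
This proves (S.5).

For fixed $x$, there are $\{x^s/s!+o(1)\}d_n$ indices with $\langle\alpha\rangle\le x$. For all $x$ there are at most $C(1+x)^sd_n$. Removing arbitrarily thin strips around the thresholds, (S.5) gives
$$\sum_{\langle\alpha\rangle>\xi}(1+\langle\alpha\rangle)^2P^\xi_{\alpha\alpha}+\sum_{\langle\alpha\rangle\le\xi-1+\kappa}(1-P^\xi_{\alpha\alpha})=o(d_n). \tag{S.6}$$

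*Step 3: limits.* Since $\operatorname{tr}P^1=\operatorname{tr}(I-\Sigma_0^{-1})$, the trace assertions follow. For $\kappa=1$ we have $\operatorname{tr}P^\xi/d_n\to\xi^s/s!$, and $\operatorname{tr}P^\xi\le\operatorname{tr}P^1$. The determinant assertion follows by dominated convergence from
$$\log|\Sigma_0|=\log|I+\rho_0K_{w_0}/n|+\log n\int_0^1\operatorname{tr}P^\xi\,d\xi,$$
where the first term is at most $\rho_0$.

Finally, let $P=P^1$ and $A=\sum_au_aA_a$ for a unit vector $u$. Then $2d_nu^\top J_nu=\|P^{1/2}AP^{1/2}\|_F^2$. Let $\Pi_\xi$ project onto the indices $\langle\alpha\rangle\le\xi$. The operator $\operatorname{diag}(1+\langle\alpha\rangle)^{-1}A$ has bounded norm. By (S.6), replacing $A$ by $\bar A=\Pi_1A\Pi_1$ therefore changes the Frobenius norm by $o(\sqrt{d_n})$.

Since $\|\bar A\|\le C$ and $0\preceq P\preceq I$,
$$\|\Pi_\kappa A\Pi_\kappa\|_F-C\|(I-P^{1/2})\Pi_\kappa\|_F\le\|P^{1/2}\bar AP^{1/2}\|_F\le\|\Pi_1A\Pi_1\|_F.$$
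The subtracted term is $o(\sqrt{d_n})$, by (S.6) and $(I-P^{1/2})^2\preceq I-P$. Riemann sums give $\|\Pi_\xi A\Pi_\xi\|_F^2/(2d_n)\to u^\top J(\xi)u$. ∎

**Lemma 7.** *Let $\epsilon_n=N^{-5/4}$ and $b_*=\max_{q\notin T}b_q$, with $b_*=0$ if there is no such $q$.*

*(a) Uniformly on $U(1)$,*
$$\ell(\psi)\le O_P(1)-c|t|^2-\tfrac12\log(1+b_*/\epsilon_n)-N\,1\{b_q=0\text{ for some }q\in T\}.$$

*(b) There are $Z_n$ with $J_n^{-1/2}Z_n\Rightarrow N(0,I)$ such that, for fixed $A$ and uniformly over $|t|+|\psi|\le A$ in the stratum of $\psi_0$,*
$$\ell(\psi)=t^\top Z_n-\tfrac12t^\top J_nt+\log\{F(b)/F(b_0)\}+o_P(1).$$

*(c) Uniformly on the same set, $\|R^{-1}y-\Sigma_0^{-1}y^\circ\|=O_P(\log\log n)$.*

*Proof.* *Step 1: the stationary part.* Put $\eta=\log\log n$. On $U(1)$ we have $|\zeta|\le C\eta N^{-1/10}$. By Lemma 2(a), derivatives of $\Sigma$ in $\zeta$ of order $j\le3$ lie between $\pm C\eta^j\Omega$. Also $\Omega\preceq\Sigma$. Consequently $\Sigma$, $\Omega$ and $G=X^\top\Sigma^{-1}X$ change, as quadratic forms, by factors at most $e^{C\eta|\zeta-\zeta'|}$ between two points. Lemma 6 then gives $\operatorname{tr}(\Sigma^{-1}\Omega)=O(d_n)$ on $U(1)$.

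Let $\mathcal E=\|\Omega^{1/2}\Sigma^{-1}y^\circ\|^2$. Differentiation gives $|\nabla\mathcal E|\le C\eta\mathcal E$, and $E\mathcal E=O(d_n)$ at zero. So $\sup\mathcal E=O_P(d_n)$.

Let $\Lambda(\zeta)$ be the Gaussian log-likelihood ratio of $y^\circ$. Its third derivatives are bounded by $C\eta^3\{\operatorname{tr}(\Sigma^{-1}\Omega)+\mathcal E\}$. At zero, its Hessian has mean $-d_nJ_n$ and entries of variance $O(\eta^4d_n)$. Its score consists of centred Gaussian quadratic forms with covariance $d_nJ_n$, whose whitened matrices have norm $O(\eta)=o(\sqrt{d_n})$. With $Z_n=\nabla\Lambda(0)/\sqrt{d_n}$, Lyapunov's theorem gives the stated normal limit. Taylor's formula gives, uniformly on $U(1)$,
$$\Lambda=t^\top Z_n-\tfrac12t^\top J_nt+o_P(1)|t|^2. \tag{S.7}$$

*Step 2: the slopes.* We show that $G^{-1}\preceq\epsilon_nI$. By the Gauss–Markov theorem, it suffices to estimate each $\gamma_q$ linearly and without bias, with variance $o(\epsilon_n)$ under $\Sigma_0$. For $q\notin S$, use $u_{q1}^\top y$ from Lemma 3.

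For $q\in S$, consider the odd polynomial
$$\sum_jc_jx^j=\frac{\sum_{j\le k}H_j'(0)H_j(x)}{\sum_{j\le k}H'_j(0)^2}.$$
It has $c_1=1$ and $|c_j|\le C^k$. Its squared norm under $N(0,1)$ is $O(k^{-3/2})$, because $H'_{2l+1}(0)^2=(2l+1)\binom{2l}l4^{-l}$. By Lemma 3 and the spectral representation, the unbiased estimator $\sum_{j\text{ odd}}c_j(-w_{0q})^{-(j-1)/2}u_{qj}^\top y$ has variance $O(k^{-3/2})=o(\epsilon_n)$.

Now put
$$\tilde\gamma=G^{-1}X^\top\Sigma^{-1}y,\qquad V=\tilde\gamma^\top(B+G^{-1})^{-1}\tilde\gamma,\qquad V'=(\tilde\gamma-\gamma)^\top G(\tilde\gamma-\gamma).$$
The Gaussian process $G_0^{-1/2}X^\top\Sigma^{-1}y^\circ$ has $L^2$ increments at most $C\eta|\zeta-\zeta'|$. By Dudley's entropy bound, its oscillation on $U(1)$ is $o_P(1)$. Hence, uniformly, $V'=V'_0+o_P(1)$ with $V_0'\sim\chi_p^2$, and $\tilde\gamma=\gamma+o_P(1)$.

*Step 3: the decomposition.* Woodbury's identities give $|R|=|\Sigma||I+BG|$ and $Q=Q'+V$, where $Q'=y^{\circ\top}\Sigma^{-1}y^\circ-V'$. The bound on $\mathcal E$ gives $Q'-Q_0'=O_P(d_n)$, while $Q'_0=n+O_P(\sqrt n)$. Expanding $\log Q'$, we obtain
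$$\ell=\Lambda+\Upsilon(\psi)-\Upsilon(\psi_0)+o_P(1),\qquad\Upsilon=-\frac12\log\frac{|I+BG|}{|G_{TT}|}-\frac n2\log\Big(1+\frac V{Q'}\Big). \tag{S.8}$$
Here $\Upsilon(\psi_0)=O_P(1)$, since $V_0\sim\chi^2_p$ and the determinant ratio tends to $\prod_Tb_{0q}$.

Expansion in principal minors, together with $G\succeq I/\epsilon_n$, gives
$$|I+BG|\ge(1+b_*/\epsilon_n)\max\Big\{1,\ |G_{TT}|\prod_{q\in T}b_q\Big\}.$$
With probability tending to one, the Cauchy–Schwarz inequality gives
$$\frac n2\log\Big(1+\frac V{Q'}\Big)\ge\frac{V\wedge n}4\ge\max_{q\in T}\frac{\tilde\gamma_q^2}{4(b_q+\epsilon_n)}.$$
Almost surely $\gamma_q\ne0$ for $q\in T$. If some $b_q\le\epsilon_n$ with $q\in T$, the last bound is of order $N^{5/4}$. It then exceeds $N+\frac12\log|G_{TT}|=O(\log n)$. Otherwise,
$$\Upsilon+\frac12\log(1+b_*/\epsilon_n)\le-\frac12\sum_{q\in T}\log b_q-\max_{q\in T}\frac{\tilde\gamma_q^2}{8b_q}\le O_P(1).$$
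With (S.7), this proves (a).

In the true stratum, the linear parts of $y$ and $R$ involve only the columns $X_T$. Repeat the decomposition with $X_T$ in place of $X$. Then $\Upsilon=\log F(b)+o_P(1)$ uniformly on the set in (b), which proves (b).

With this choice $V=O_P(1)$, and
$$R^{-1}y-\Sigma^{-1}y^\circ=R^{-1}X_T\tilde\gamma-\Sigma^{-1}X_T(\tilde\gamma-\gamma_T)$$
has norm at most $\sqrt V+\sqrt{V'}$. Also $\|\partial_a\Sigma^{-1}y^\circ\|\le C\eta\sqrt{\mathcal E}$ and $|\zeta|\le A/\sqrt{d_n}$. This proves (c). ∎

**Proof of Theorem 1.** Integrating out $\tau_i$ gives
$$L_i(\theta)=\frac{\Gamma(n/2)}{(\pi\tau_iQ_i)^{n/2}|R_i|^{1/2}}\,\varphi_i,\qquad\varphi_i=\frac{\Gamma(n/2+\nu)}{\Gamma(n/2)\Gamma(\nu)}\frac{\xi_i^\nu}{(1+\xi_i)^{n/2+\nu}},\qquad\xi_i=\frac{2\lambda}{\tau_iQ_i}. \tag{S.9}$$
Here $\tau_iQ_i$ is the quadratic form of the unstandardized data.

Let $G_\nu,G_{n/2}$ be independent standard gamma variables with the indicated shapes. Then $\varphi_i$ is the density of $\log(G_\nu/G_{n/2})$ at $\log\xi_i$. By Stirling's bound, $\log(G_\nu/\nu)$ has density at most $\sqrt\nu\exp\{-\nu(e^x-1-x)\}$. With $\nu_*=\nu\wedge(n/2)$, convolution gives
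$$\varphi_i\le\sqrt{\nu_*},\qquad\varphi_i\le C_\epsilon e^{-c_\epsilon\nu_*}\ \text{ if }\ \Big|\log\frac{n\xi_i}{2\nu}\Big|\ge\epsilon. \tag{S.10}$$
At $\theta_0$, the variable $\log\xi_i$ has exactly this density. Its variance is bounded, so its entropy is bounded above. With (S.10), this gives $E|\log\varphi_i(\theta_0)|=O(1)$.

Put $\varphi=\nu^{-2}\prod_i\varphi_i$. By (C1) and (C2),
$$\log\frac{\pi_n(\theta)}{\pi_n(\theta_0)}\le C+\sum_i\{\ell_i(\psi_i)-c|\psi_i|\}-c|\log\sigma^2|+\log\frac{\varphi(\theta)}{\varphi(\theta_0)}. \tag{S.11}$$
In particular $\sup\pi_n$ is finite almost surely, by Lemma 5(a). At $\hat\theta$ the left side is at least $-1$.

Since $\varphi\le n^{m/2}$, Lemma 5(b,c) gives $Q_i(\hat\psi_i)/n\to1$ for every $i$. If $m\ge2$, then $\tau_1\ne\tau_2$ almost surely. The second bound of (S.10) then applies to $i=1$ or $i=2$, with $\epsilon=|\log(\tau_1/\tau_2)|/3$. If $m=1$, use the first bound. In both cases
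$$\varphi(\hat\theta)\le O_P(1)\,\hat\nu^{-3/2}.$$
Now (S.11) and Lemma 5(b) place every $\hat\psi_i$ in $U(1)$, with probability tending to one.

Insert Lemma 7(a) into (S.11). It follows that $\hat t_i$, $|\hat\psi_i|$, $\log\hat\sigma^2$, $\hat\nu$, $\hat b_{i*}/\epsilon_n$ and $1/\varphi(\hat\theta)$ are tight. It also follows that $\hat b_{iq}>0$ on $T_i$ with probability tending to one. Tightness of $|\hat\psi_i|$ keeps the nonzero $\hat b_{iq}$ away from zero, so $\hat b_{i*}=0$ with probability tending to one. This proves (i). The last step is the mechanism of the non-local priors of Johnson and Rossell (2010).

The bound $\varphi_i\le\{(n/2+\nu)\xi_i\}^\nu/\Gamma(\nu)$ shows that $1/\hat\lambda$ is tight, and hence so is $1/(\hat\nu-1)$. On compact sets of the freely varying coordinates $(t_1,\dots,t_m,\nu,\sigma^2,b)$, Lemmas 5(c) and 7(b) and (S.9) give
$$\log\pi_n=c_n+\sum_i\big(t_i^\top Z_{in}-\tfrac12t_i^\top J_{in}t_i\big)+\log\mathcal L(\nu,\sigma^2,b)+o_P(1)$$
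uniformly, where $c_n$ does not depend on the parameters.

The bounds on $\varphi_i$ pass to the limit. With (C1), they show that the continuous function $\mathcal L$ vanishes at infinity and at the boundary of its domain. Its maximizers therefore form a nonempty compact set, and its supremum outside any neighbourhood of that set is strictly smaller. The displayed criterion separates into independent parts. This proves (iii) and
$$\hat t_i=J_{in}^{-1}Z_{in}+o_P(1). \tag{S.12}$$
Given the designs, the $Z_{in}$ are independent. Lemmas 6 and 7 now give (ii). ∎

**Proof of Theorem 2.** Adjoin $(\tau_i,\gamma_i)_{i\le m}$ to the data.

(i) Given these variables, the law of the data depends only on $(\rho_i,w_i)_{i\le m}$. The laws of the adjoined variables are equivalent when the sets $T_i$ agree. The augmented likelihood ratio is thus a positive finite random variable that does not depend on $n$. This gives mutual contiguity. An estimator cannot converge in probability to different constants under contiguous laws. This last step is the usual argument from spatial statistics (Zhang, 2004).

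(ii) The law of the adjoined variables does not depend on $t$, so the augmented log-likelihood ratio is $\Lambda$. By (S.7) and Lemma 6, this experiment is locally asymptotically normal with information $J$. The Hájek–Le Cam theorem states that the displayed lower bound holds in every such experiment (van der Vaart and Wellner, 1996, Theorem 3.11.5). It applies in particular to estimators that ignore the adjoined variables.

By (S.12) and Le Cam's third lemma, $\hat t_i-t_n\Rightarrow N(0,J^{-1})$ under every convergent sequence $t_n$. Compactness of $\{|t|\le A\}$ gives equality. ∎

**Proof of Theorem 3.** (i) For any strategy, $\mathcal R(P)-\mathcal R(L_i(\theta_0))$ is an expected Kullback–Leibler divergence. So $L_i(\theta_0)$ attains the infimum.

Let $P_1$ be the $N(0,\tau_iR_0)$ density. Then $E\log(P_0/P_1)=\frac12E\log|R_0|$. Maximize $P_1$ over its scale, and use (S.9) and Stirling's formula. This gives
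$$0\le E\log\{P_1/L_i(\theta_0)\}\le C\log n-E\log\varphi_i(\theta_0)=O(\log n).$$
Also $0\le\log|R_0|-\log|\Sigma_0|\le p\log(1+C\|X\|_F^2)$. Lemma 6 now gives the stated equivalent, since $d_n\to\infty$.

For the plug-in value, take $c$ from (S.11) and put
$$\Xi=\log n+\sum_l\Big[\big\{\sup(\ell_l-c|\psi_l|/2)\big\}^++|\log\varphi_l(\theta_0)|\Big].$$
Lemma 5(a) gives $E\Xi=O(\log n)$. By (S.10) and (S.11), $\sum_l|\hat\psi_l|\le C\Xi$. Hence each $\log\{L_l(\hat\theta)/L_l(\theta_0)\}$ is at most $C\Xi$. Their sum is at least $-C$, because the prior factors are bounded. Each therefore has absolute value at most $C\Xi$, and the risk changes by $O(\log n)$.

For the mixture, the ball of radius $n^{-2}$ around $\theta_0$ in its stratum has prior mass at least $n^{-C}$. On this ball, Lemma 2(a) shows that the covariance given $r_i$ changes by a factor $1+O(n^{-2}\log n)$. The divergence between the joint laws of $(r_i,y_i)$ is thus bounded, and so is the divergence between their marginals. By Jensen's inequality, the excess risk is $O(\log n)$.

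(ii) After division by $\sqrt{\tau_i}$, the vector of fitting errors is $e-R_{\hat\psi}^{-1}y$. By the proof of Theorem 1 and Lemma 7(c), it differs from $e-\Sigma_0^{-1}y^\circ$ by $o_P(\sqrt{d_n})$ in norm. The latter vector is $N(0,I-\Sigma_0^{-1})$. By Lemma 6, its squared norm has mean $\{1+o(1)\}d_n/s!$ and variance $O(d_n)$. ∎
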